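# Sparsity Thresholds for Sensor Fault Detection with Random Bernoulli Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Bernoulli principal component analysis (PCA) monitors $D$ sensors through $m$ cosine features, each of which selects a given sensor with a small probability $p$. Its cost falls with $p$, so we ask how small $p$ can be before sensor faults go unnoticed. We derive the asymptotic detection rate of its $Q$ statistic for a low-dimensional, possibly non-Gaussian process observed in white Gaussian noise. We assume that $m$ and $pD$ grow polynomially in $D$ and that the principal components are cut off above the noise level.

With $N=\min(m,D)$, the smallest detectable bias of one sensor has the same order as for dense random Fourier features when $p\gg N^{-1/2}$. It is larger by a factor $p^{-1/2}$ when $p\ll N^{-1/2}$, although the Gaussian kernel is still approximated consistently on normal data. If the frequency matrix has well-conditioned rows, which requires $m\le D$, a similar failure affects every index that is quadratic in the features: for $p\ll m^{-1/2}$, randomly placed zero-sum faults on boundedly many sensors are missed at every magnitude. Finally, in the first setting, a sensorwise statistic of the same cost detects a range of biases that $Q$ misses even with dense features.

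## 1. Introduction

A biased sensor is one of the most basic faults that a monitoring system must detect. In nonlinear processes, a standard tool is the squared prediction error, or $Q$ statistic, of kernel PCA [1]. Random Fourier features [2] avoid the kernel matrix and lead to random PCA [3]. Chen and Jiang [4] reduce the cost further by replacing the Gaussian frequencies with centered Bernoulli vectors of parameter $p$. They motivate the method by kernel approximation and report good detection rates for $p=0.05$.

Most of the theory for such shortcuts concerns approximation. For example, [5] studies distances under very sparse linear projections, and [6] shows that sparse weights of fixed density preserve the limiting kernel spectrum. The reconstruction error of random PCA is bounded in [7], and [8] obtains accurate kernel estimates in near-linear time.

Less is known about detection. The closest work is [9], which gives approximate power formulas for the $Q$ statistic after a linear Gaussian projection of Gaussian data. The power of two-sample tests with dense Fourier features is studied in [10]. For binary regression, [11] shows that an overly sparse design makes all tests powerless at every signal strength. None of these results determines how detection by nonlinear PCA depends on $p$.

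In this paper, we determine this dependence. Apart from a weak effect through centering, a faulty sensor disturbs a fraction $p$ of the features, and each of them can move only by a bounded amount. This disturbance competes with normal fluctuations of $Q$ of order $N^{-1/2}$. The main contributions are as follows:

- Under the factor model and growth conditions (C1)–(C3) below, we find the asymptotic detection rate for sparse faults (Theorem 1). The principal subspace and the control limit are estimated from the same sample. The formula reveals a jump in the smallest detectable bias at $p\asymp N^{-1/2}$, and blind spots at larger biases for $p\ll N^{-1/4}$. It also covers random Fourier features.
- For any process with white Gaussian noise and a frequency matrix with well-conditioned rows, we show that no quadratic index detects randomly placed zero-sum faults on $k$ sensors when $kp\sqrt m\to0$ (Theorem 2). This includes $Q$ and Hotelling's $T^2$ with any number of components.
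- In contrast with [11], the information can still be present in the features. Under (C1)–(C3), a sensorwise statistic detects a range of biases whose lower end improves on that of dense random PCA by a factor $p^{1/4}$, up to logarithms (Theorem 3).

The rest of the paper is arranged as follows. Section 2 gives the detection rate and the thresholds. Section 3 treats other indices and their cost, and Section 4 concludes. The proofs of the lemmas and theorems are in the Supplementary Materials.

## 2. Detection Rate of Random Bernoulli PCA

### 2.1. Features and Monitoring Model

Let $0<p\le1/2$ and $q=1-p$. We take the kernel width $c=2D/\theta$, with $\theta>0$ fixed, and put
$$\kappa=(cpq/2)^{-1/2}=\sqrt{\theta/(pqD)},\qquad \gamma=e^{-\theta}.$$

**Definition 1** ([4]). Let $B_1,\dots,B_m\in\{0,1\}^D$ have independent Bernoulli($p$) entries, and let $u_1,\dots,u_m$ be independent and uniform on $(0,2\pi)$. The random Bernoulli feature vector, scaled by $m^{-1/2}$, is
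$$z(x)=\sqrt{2/m}\,\big(\cos(w_j^\top x+u_j)\big)_{j\le m},\qquad w_j=\kappa(B_j-p\mathbf 1).$$

Let $W$ be the matrix with rows $w_j^\top$, and let $w$ denote a generic frequency. The inner product $z(x)^\top z(x')$ is unbiased for $K(x-x')$, where
$$K(h)=\mathbb E\cos(w^\top h).$$
Random Fourier features use $w\sim N(0,\theta I/D)$, for which $K(h)=e^{-\|h\|^2/c}$.

For Bernoulli features $K$ is not Gaussian. The bound in [4, Theorem 1], which vanishes as $m\to\infty$, can therefore hold only up to a bias, and we do not use it. Comparing characteristic functions one coordinate at a time gives $|K(h)-e^{-\|h\|^2/c}|\le C\kappa\|h\|_3^3/D$. For the normal data below, this bias vanishes as soon as $pD\to\infty$.

Let $x_1,\dots,x_n$ be independent normal operation samples. Let $\bar z$ and $R$ be the sample mean and unbiased sample covariance of their features. Let $P$ project onto the eigenvectors of $R$ whose eigenvalues exceed a cut-off $\eta$, and define
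$$r(x)=(I-P)(z(x)-\bar z),\qquad Q(x)=\|r(x)\|^2 .$$
For fixed $\alpha\in(0,1)$, the control limit $Q_{UCL}$ is the empirical upper $\alpha$ quantile of $Q(x_1),\dots,Q(x_n)$. This is the static monitor of [4], with variables taken as already scaled, an unsmoothed quantile, and the cut-off specified below.

We let $D\to\infty$ and write $N=\min(m,D)$. The following conditions involve fixed constants $d\ge1$, $C_0$ and $a_0\in(0,1/2)$.

- **(C1)** A normal sample is $x=\Lambda y+\xi$, where $\xi\sim N(0,I_D)$ is independent of $y\in\mathbb R^d$, $\|y\|\le C_0$, $\Lambda^\top\Lambda=DI_d$, and the entries of $\Lambda$ are bounded by $C_0$.
- **(C2)** $D^{a_0}\le m\le D^{1/a_0}$, $pD\ge D^{a_0}$ and $n\ge N$.
- **(C3)** $N^{-1}\log^2N\le\eta\le N^{-1/2-a_0}$.

The law of $y$ is otherwise arbitrary, so the process may follow a nonlinear curve or switch between modes. We put $L=\log^dN$.

A fault adds a deterministic vector $f$, which may depend on $D$, to a new sample $x$. Let $\mathcal F$ denote the features and the training data. The fault detection rate is
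$$\mathrm{FDR}(f)=\mathbb P\{Q(x+f)>Q_{UCL}\mid\mathcal F\},$$
and $\mathrm{FDR}(0)$ is the false alarm rate. We call $f$ *detected* if $\mathrm{FDR}(f)\to1$ in probability, and *missed* if $\mathrm{FDR}(f)\to\alpha$ in probability. The symbols $O_P$ and $o_P$ refer to all sources of randomness jointly.

### 2.2. Theoretical Results

Put $\rho_j=e^{-\|w_j\|^2/2}$ and $\psi_j=w_j^\top\Lambda y+u_j$. Averaging the features over the noise gives $\mu(y)=\sqrt{2/m}\,(\rho_j\cos\psi_j)_{j\le m}$. Define
$$\varepsilon_f=z(x+f)-\mu(y),\qquad \Delta=\mathbb E_\xi\varepsilon_f,\qquad s=2\{1-K(f)\}.$$
The scale of $Q$ under normal operation will be $\tau\asymp N^{-1/2}$, where
$$\tau^2=\frac{(1-\gamma)^2(1+6\gamma-\gamma^2)}{2m}+\frac{2\theta^2\gamma^2}{D}.$$
Its center will be $\nu=m^{-1}\sum_j(1-\rho_j^2)$, and its shape will be the normal mixture
$$\Psi(t)=\mathbb E_y\Phi\{t-Y(y)\},\qquad Y(y)=-\frac1{m\tau}\sum_j\rho_j^2(1-\rho_j^2)\cos2\psi_j .$$
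Here $\Phi$ is the standard normal distribution function. The phases are independent and uniform, so $\mathbb EY^2=O(N/m)$.

The first lemma describes the effect of the estimated principal subspace.

**Lemma 1.** *Assume (C1)–(C3), and let $f$ have $k=o(\eta D)$ nonzero entries. Then $P$ has rank $O(L)$ with probability tending to one, and:*

*(a) $Q(x+f)=\|\varepsilon_f\|^2-\|P\Delta\|^2+o_P(s+\tau)$ and $\|r(x+f)-\varepsilon_f+P\Delta\|=O_P(\sqrt{\eta L})$;*

*(b) $n^{-1}\sum_i\big|Q(x_i)-\|z(x_i)-\mu(y_i)\|^2\big|=o_P(\tau)$;*

*(c) $\|P\Delta\|\le\sqrt\gamma\,s/2+o_P(\sqrt s)$.*

The second lemma describes the remaining term.

**Lemma 2.** *Under the same assumptions, let $T=(\|\varepsilon_0\|^2-\nu)/\tau$. Then:*

*(a) $\sup_t|\mathbb P(T\le t\mid\mathcal F)-\Psi(t)|=o_P(1)$;*

*(b) $\|\varepsilon_f\|^2-\|\varepsilon_0\|^2=\gamma s+o_P(s+\tau)$.*

Together they give the detection rate.

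**Theorem 1.** *Assume (C1)–(C3). Let $f$ have $k=o(\eta D)$ nonzero entries, of any size, and suppose that $K(f)\ge-1/2$. Then*
$$\mathrm{FDR}(f)=1-\Psi\Big(\Psi^{-1}(1-\alpha)-\frac{2\gamma\{1-K(f)\}}{\tau}\Big)+o_P(1).\tag{1}$$
*If $m/D\to\infty$, then $\Psi$ may be replaced by $\Phi$. For every $m$ allowed by (C2), $f$ is missed if $\sqrt N\{1-K(f)\}\to0$ and detected if $\sqrt N\{1-K(f)\}\to\infty$.*

*The same statements hold for random Fourier features, with $K(f)=e^{-\|f\|^2/c}$.*

Every bounded $k$ is allowed. Taking $f=0$ shows that the false alarm rate tends to $\alpha$.

### 2.3. Sparsity Thresholds

Let sensor $l$ have bias $\delta>0$, so that $f=\delta e_l$. By Theorem 1, random Fourier features miss the fault if $\delta\ll\delta_0$ and detect it if $\delta\gg\delta_0$, where
$$\delta_0=D^{1/2}N^{-1/4}.$$
For Bernoulli features, put $t=\kappa\delta$. Then
$$1-K(\delta e_l)=p(1-\cos qt)+q(1-\cos pt).\tag{2}$$
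The first term comes from the features that select the sensor, and never exceeds $2p$. The second comes from the centering in Definition 1.

**Corollary 1.** *Assume (C1)–(C3), and let $\delta\le\pi/(2p\kappa)$, a bound of order $\sqrt{D/p}$.*

*(i) If $p\gg N^{-1/4}$, the bias is missed for $\delta\ll\delta_0$ and detected for $\delta\gg\delta_0$.*

*(ii) If $N^{-1/2}\ll p\ll N^{-1/4}$, it is missed for $\delta\ll\delta_0$ and detected for $\delta_0\ll\delta\le\pi/\kappa$. The larger bias $\delta=2\pi/(q\kappa)$ is missed.*

*(iii) If $p\ll N^{-1/2}$, it is missed for $\delta\ll\delta_0/\sqrt p$ and detected for $\delta\gg\delta_0/\sqrt p$.*

*Proof.* Since $pt\le\pi/2$, we have $K\ge-p\ge-1/2$, and the second term of (2) has order $p^2t^2\asymp p\delta^2/D$. The whole of (2) is at most $\theta\delta^2/(2D)$. It has this order if $qt\le\pi$, and has order at least $p^2$ otherwise. This proves (i) and the first part of (ii). At $qt=2\pi$, (2) has order exactly $p^2$, which completes (ii). In (iii) the first term of (2) is $o(N^{-1/2})$, so the second term decides. ∎

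For example, let $m\ge D$ and $p=D^{-b}$ with $0<b<1$. The smallest detectable bias has order
$$D^{1/4}\quad\text{for }b<\tfrac12,\qquad\qquad D^{1/4+b/2}\quad\text{for }b>\tfrac12 .$$
The exponent jumps from $1/4$ to $1/2$, while the kernel approximation is consistent on both sides.

At the threshold itself, let $m/D\to\infty$ and $p\sqrt D\to\ell\in(0,\infty)$, and fix $t$. Then (1) gives
$$\mathrm{FDR}(\delta e_l)\to\Phi\Big(\frac{\sqrt2\,\ell}{\theta}(1-\cos t)-\Phi^{-1}(1-\alpha)\Big).$$
This limit is periodic in the size of the fault and bounded away from one.

Centering does not help against faults whose entries sum to zero. For these, $w^\top f=0$ with probability at least $q^k$, so $1-K(f)\le2kp$. Under the assumptions of Theorem 1, they are missed at every magnitude when $kp\sqrt N\to0$.

## 3. Process Monitoring below the Threshold

### 3.1. General Quadratic Indices

One might try to restore detection by changing the number of components, using $T^2$, or combining $T^2$ with $Q$. All such indices are quadratic polynomials in $z(x)$. The next theorem treats them together, and does not use (C1)–(C3).

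**Theorem 2.** *For all $\theta>0$, $A_0\ge1$ and $\epsilon>0$ there is $\chi_0>0$ with the following property. Fix a realization of the Bernoulli features such that*
$$A_0^{-1}I_m\preceq WW^\top\preceq A_0I_m.\tag{3}$$
*Let $x=g+\xi$, where $g$ is any random vector independent of $\xi\sim N(0,I_D)$. Let $f=\sum_{a=1}^k\delta_ae_{l_a}$, where the $\delta_a$ are real numbers and the sensors $l_a$ are drawn uniformly, independently of each other and of $x$. Suppose that*
$$\chi:=p\sqrt m\,\Big(k+\kappa\Big|\sum_a\delta_a\Big|\Big)\le\chi_0 .$$
*Then, for every polynomial $F$ of degree at most two and every limit $t_0$, the alarm decisions $\mathbf 1\{F(z(x+f))>t_0\}$ and $\mathbf 1\{F(z(x))>t_0\}$ differ with probability at most $\epsilon$.*

The index may depend on the features, the training data, the law of $g$ and the fault sizes. Only the locations must be unknown.

If $m/D\to\zeta\in(0,1)$ and $pD\gg\log^4D$, the singular values of $W/\sqrt\theta$ lie within $o_P(1)$ of $[1-\sqrt\zeta,1+\sqrt\zeta]$; see [14] and [15, Section 2.1]. Deleting rows preserves (3). Hence (3) holds for a suitable $A_0$, with probability tending to one, whenever $\limsup m/D<1$ and $pD\gg\log^4D$.

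The order $m^{-1/2}$ is sharp. The zero-sum fault $f=(\pi/\kappa)(e_l-e_{l'})$, $l\ne l'$, has $1-K(f)=4pq$. Under (C1)–(C3) with $m\le D$, the $Q$ statistic therefore detects it once $p\sqrt m\to\infty$.

### 3.2. Sensorwise Monitoring

To escape Theorem 2, the index must be nonquadratic. We combine two familiar ideas: residual contributions of individual variables [13], and maximum tests for sparse alternatives [12].

**Definition 2.** Let $J_l=\{j:B_{jl}=1\}$. For $a\in\mathbb R^m$, put $\|a\|_l^2=m|J_l|^{-1}\sum_{j\in J_l}a_j^2$, with the value zero if $J_l$ is empty. The sensorwise statistic is
$$Q^S(x)=\max_{l\le D}\|r(x)\|_l^2 .$$

The modeling stage computes $\bar z$ and $P$ as before. The control limit is the upper $\alpha$ quantile of $Q^S(x)$ given $\mathcal F$, or its empirical version from an independent normal sample of growing size. The online stage raises an alarm when $Q^S$ exceeds this limit.

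**Theorem 3.** *Assume (C1)–(C3) and $p\to0$. Let $f=\delta e_l$, $t=\kappa\delta$ and $\omega=1-\cos qt$. If*
$$\omega\gg\sqrt{\eta L/p}\qquad\text{and}\qquad pt^2=O(\omega),$$
*then $Q^S$ detects $f$. In particular, for $\eta=N^{-1}\log^2N$, it detects every bias with*
$$(p\log^{d+2}N)^{1/4}\,\delta_0\ll\delta\le\pi/\kappa .$$

For $m=D$ and $p=D^{-3/4}$, the statistic $Q^S$ thus detects biases of order $D^{1/16}$, up to logarithms. The $Q$ statistic needs $D^{5/8}$ with the same features, and $D^{1/4}$ with dense ones. Theorem 3 does not cover the resonances $qt\in2\pi\mathbb Z$, and it makes no claim of optimality among tests that use the raw measurements.

### 3.3. Computational Complexity Analysis

The Bernoulli matrix has about $mpD$ nonzero entries. Computing the features, and then all sensorwise sums, costs $O(D+mpD)$ operations per sample. The projection adds $O(mL)$. Hence $Q$ and $Q^S$ have the same order of cost.

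Consider a bias $\delta=D^b$ with $0<b<1/2$, and tune $(m,p)$ to it subject to (C1)–(C3). By (2), $1-K=O(\min\{\delta^2/D,p\})$. Theorem 1 then shows that detection by $Q$ requires $N\gg D^{2-4b}$ and $p\gg N^{-1/2}$. This forces $b>1/4$ and $mpD\gg D^{2-2b}$.

Conversely, for $b>1/4$, the choice $p=\theta\delta^2/D$ and any $m\gg D^{2-4b}$ suffices. Dense features need the same $m$. With this $p$, Theorem 3 applies already for $m=\lceil p^{-1}\log^{d+3}D\rceil$ and $\eta=N^{-1}\log^2N$.

**Table 1.** Number of nonzero weights for detecting a bias $D^b$, with $a_0$ small enough.

| Method | $0<b\le1/4$ | $1/4<b<1/2$ |
|---|---|---|
| Fourier features, $Q$ | not detected | $\gg D^{3-4b}$ necessary and sufficient |
| Bernoulli features, $Q$ | not detected | $\gg D^{2-2b}$ necessary and sufficient |
| Bernoulli features, $Q^S$ | $O(D\log^{d+3}D)$ sufficient | $O(D\log^{d+3}D)$ sufficient |

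These counts concern independent weights. Structured dense transforms such as those in [8] are not covered.

## 4. Conclusion

Under (C1)–(C3), approximating the Gaussian kernel on normal data and detecting sensor faults place different demands on random Bernoulli features. The first holds throughout the allowed range of $p$. The second has thresholds at $N^{-1/2}$ and $N^{-1/4}$. Under (3), the lower threshold applies to all quadratic indices, whereas the sensorwise statistic can work well below it.

The results concern decisions from a single observation in high dimension, and no simulation study is reported. Two questions remain open: the exact rate when the eigenvalue cut-off lies at the noise level, and the best quadratic index when $m>D$.

## Supplementary Materials

### S1. Preliminaries

We write "whp" for "with probability tending to one". Besides the Gaussian Poincaré and concentration inequalities, we use the following results.

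**(T1)** [16, Theorem 2.2] Let $\xi$ be a standard Gaussian vector, and let $H$ be a smooth function with $H(\xi)$ of finite fourth moment and variance $\sigma^2>0$. The total variation distance from $H(\xi)$ to the normal law with the same mean and variance is at most
$$2\sqrt5\,\sigma^{-2}\sup\|\nabla H\|\,\sup\|\nabla^2H\|.$$

**(T2)** Consider $n$ i.i.d. vectors $a\in\mathbb R^M$ with $\|a\|^2\le A$, second moment matrix $S$ and empirical second moment matrix $\hat S$. For $\lambda>0$, with probability at least $1-2M\exp\{-n\lambda/(8A+8\lambda)\}$,
$$\hat S\preceq2S+\lambda I\qquad\text{and}\qquad S\preceq2\hat S+\lambda I.$$
This is the matrix Chernoff inequality [17, Theorem 1.1] applied to $(S+\lambda I)^{-1/2}(aa^\top+\lambda I)(S+\lambda I)^{-1/2}$.

**(T3)** [18] If $U$ is uniform on a cube and $F$ is a nonconstant polynomial of degree at most two, then $\mathbb P\{|F(U)-t|\le\zeta\,\mathrm{sd}(F(U))\}\le C\sqrt\zeta$ for all $t$ and $\zeta>0$. The constant $C$ is absolute.

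Except in S5, we assume (C1)–(C3). Put $\lambda=N^{-1}\log^{3/2}N$, so that $\lambda=o(\eta)$ and $\eta L=o(\tau)$. Write $v=\Lambda^\top w$ and $\rho=e^{-\|w\|^2/2}$.

The coordinates of $w$ are i.i.d. and centered, with variance $\theta/D$ and fourth moment $o(1/D)$. Hence $\rho^2\to\gamma$ in probability. They are also bounded by $\kappa=O(D^{-a_0/2})$, so Bernstein's inequality gives, whp,
$$\max_j\|w_j\|^2\le2\theta,\qquad\max_j\|v_j\|\le\log N.\tag{4}$$
The moment properties and (4) also hold for Gaussian frequencies. Apart from Step 3 of S2, they are all that S1–S4 use about the law of $w$.

Applying (T2) to $w_j\mathbf 1\{\|w_j\|^2\le2\theta\}$ gives $\|W\|^2/m\le2\lambda$ whp. For a unit vector $a$, the gradient of $a^\top z(x+f)$ in $\xi$ has squared norm at most $2\|W\|^2/m$. The Poincaré inequality therefore gives, whp,
$$\mathrm{Cov}_\xi\,z(x+f)\preceq4\lambda I\quad\text{for all }y\text{ and }f.\tag{5}$$

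Next expand $\mu(y)$ in a Taylor series in $y$, keeping the degrees below $M=\lceil C\log N\rceil$. By (4), the remainder has norm at most $\sqrt2(C_0\log N)^M/M!\le1/N$ for large $C$. The coefficients span a subspace $\mathcal T$ that depends only on the features, and whp
$$\dim\mathcal T=O(L),\qquad\sup_{\|y\|\le C_0}\mathrm{dist}(\mu(y),\mathcal T)\le1/N.\tag{6}$$

Finally, for a deterministic complex function $a(w)$, define
$$V[a]=\sqrt{2/m}\,\big(\mathrm{Re}\{a(w_j)e^{\mathrm i\psi_j}\}\big)_{j\le m}.$$
Given $y$, the phases $\psi_j$ are uniform modulo $2\pi$ and independent of the frequencies. Thus $\mathbb E\|V[a]\|^2=\mathbb E|a|^2$. We have
$$\mu=V[\rho],\qquad\Delta=V[\rho(e^{\mathrm iw^\top f}-1)],\qquad s=\mathbb E|e^{\mathrm iw^\top f}-1|^2 .$$
In particular, $\|\mu\|^2=\gamma+o_P(1)$ and $\|\Delta\|=O_P(\sqrt s)$.

### S2. Proof of Lemma 1

**Step 1: the rank, and parts (a) and (b).** Given the features, let $\bar\mu$ and $S$ be the mean and covariance of $z(x)$. Since $\mathbb E\|\bar z-\bar\mu\|^2\le2/n$, we have $\|\bar z-\bar\mu\|^2\le\lambda$ whp. Applying (T2) to $z(x_i)-\bar\mu$ then gives, whp,
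$$R\preceq4S+2\lambda I,\qquad S\preceq2R+3\lambda I.\tag{7}$$
By (5) and (6), the quadratic form of $S$ is at most $5\lambda$ on unit vectors of $\mathcal T^\perp$. That of $R$ is therefore at most $22\lambda<\eta$, so $\operatorname{rank}P\le\dim\mathcal T$.

Let $\Pi$ project onto $\mathcal T+\operatorname{range}P+\operatorname{span}(\bar z)$. It has rank $O(L)$, and $\Pi-P$ projects onto a subspace of $\ker P$. Hence, by (7),
$$\operatorname{tr}\{(\Pi-P)R\}+\operatorname{tr}\{(\Pi-P)S\}=O(\eta L).\tag{8}$$

Put $b=(\Pi-P)(\mu(y)-\bar z)$ and $\Xi=\|b\|+\|\Pi(\varepsilon_f-\Delta)\|$. We have
$$r(x+f)=(I-P)\varepsilon_f+b+(I-\Pi)\mu(y),$$
and the last vector has norm at most $1/N$. Thus
$$Q(x+f)=\|\varepsilon_f\|^2-\|P\varepsilon_f\|^2+2b^\top\Pi\varepsilon_f+\|b\|^2+O(1/N).$$
It follows that
$$\|r(x+f)-\varepsilon_f+P\Delta\|\le\Xi+\tfrac1N,\qquad\big|Q(x+f)-\|\varepsilon_f\|^2+\|P\Delta\|^2\big|\le C\big(\Xi^2+\Xi\|\Delta\|+\tfrac1N\big).\tag{9}$$
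For a new sample, (5), (8) and $\mathrm{Cov}_y\,\mu(y)\preceq S$ give $\mathbb E(\Xi^2\mid\mathcal F)=O(\eta L)$ whp. Since $\eta L+\sqrt{\eta Ls}=o(s+\tau)$, part (a) follows.

The inequalities (9) also hold at the training points, with $f=0$. Put $\varepsilon^{(i)}=z(x_i)-\mu(y_i)$. By (T2) and (5), the empirical second moment matrix of these vectors is at most $9\lambda I$ whp. The average of $\|\Pi\varepsilon^{(i)}\|^2$ is therefore $O(\lambda L)$. Also,
$$b_i=(\Pi-P)(z(x_i)-\bar z)-(\Pi-P)\varepsilon^{(i)},$$
so the average of $\|b_i\|^2$ is $O(\eta L)$ by (8). Averaging (9) proves (b).

**Step 2: reduction of part (c).** For $V=V[a]$, we have $\eta\|PV\|^2\le V^\top RV$. Given the features and $y$, the right side has mean $V^\top SV$. By (5),
$$V^\top SV\le4\lambda\|V\|^2+\mathbb E_{y'}\{V^\top\mu(y')\}^2,$$
where $y'$ is an independent copy of $y$.

Given $y$ and $y'$, the product $V^\top\mu(y')$ is an average of $m$ i.i.d. terms. Each has mean $\mathrm{Re}\,\mathbb E(a\rho e^{\mathrm iv^\top(y-y')})$ and second moment at most $4\mathbb E|a|^2$. Since $1/m\le\lambda$, Markov's inequality gives
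$$\|PV[a]\|^2=O_P\Big(\frac{\lambda\mathbb E|a|^2+J(a)^2}{\eta}\Big),\qquad J(a)=\sup_{\|h\|\le2C_0}\big|\mathrm{Re}\,\mathbb E(a\rho e^{\mathrm iv^\top h})\big|.\tag{10}$$

Let $\phi=\mathbb Ee^{\mathrm iw^\top f}$ and $a_1=\rho(e^{\mathrm iw^\top f}-\phi)$. Then
$$\Delta=V[a_1]-\tfrac s2\,\mu+(\mathrm{Im}\,\phi)\,V[\mathrm i\rho].\tag{11}$$
Both $\mathbb E|e^{\mathrm iw^\top f}-\phi|^2$ and $(\mathrm{Im}\,\phi)^2$ are at most $s$.

The function $\rho^2e^{\mathrm iv^\top h}$ is a product of independent factors of modulus at most one, one for each sensor. Let $Z$ be the product over the support of $f$, and let $\tilde w$ be the restriction of $w$ to that support. Then
$$|Z-1|\le\min(1,\|\tilde w\|^2)+|\tilde w^\top\Lambda h|,$$
so $\mathbb E|Z-1|^2\le Ck/D$. By independence and the Cauchy–Schwarz inequality,
$$|\mathbb E(a_1\rho e^{\mathrm iv^\top h})|\le\big|\mathbb E\{(e^{\mathrm iw^\top f}-\phi)(Z-1)\}\big|\le C\sqrt{sk/D}.$$
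Now (10) gives $\|PV[a_1]\|=o_P(\sqrt s)$.

For Gaussian frequencies $\mathrm{Im}\,\phi=0$, and (c) follows from (11). For Bernoulli frequencies, it remains to show that $\|PV[\mathrm i\rho]\|=o_P(1)$.

**Step 3: removing the skewness.** We use an Edgeworth expansion to find a weight close to one under which $v$ is almost symmetric. Fix an integer $M$ with $\kappa^M=O(1/N)$, which is possible by (C2).

The cumulant generating function $\log\{1+p(e^\zeta-1)\}-p\zeta$ is analytic and $O(p)$ on $|\zeta|\le1/2$. Its Taylor coefficient of order $j$ is therefore $O(2^jp)$. Since $pD\asymp\kappa^{-2}$, on every bounded subset of $\mathbb C^d$ we have
$$\log\mathbb Ee^{\mathrm iv^\top h}=-\tfrac\theta2h^\top h+\sum_{j\ge3}A_j(\mathrm ih),$$
where the $A_j$ are real homogeneous polynomials and $|A_j(\mathrm ih)|\le C^j\kappa^{j-2}$. Exponentiating and truncating gives
$$\mathbb Ee^{\mathrm iv^\top h}=e^{-\theta h^\top h/2}\{1+\pi_0(\mathrm ih)\}+O(\kappa^M).$$
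Here $\pi_0$ is a real polynomial of bounded degree with coefficients $O(\kappa)$.

Let $G\sim N(0,\theta I_d)$. Replacing monomials by the corresponding Hermite polynomials gives a polynomial $\pi_1$ of the same kind such that
$$\mathbb Ee^{\mathrm iv^\top h}=\mathbb E\big[\{1+\pi_1(G)\}e^{\mathrm iG^\top h}\big]+O(\kappa^M).$$
By Cauchy's estimates, this relation may be differentiated a bounded number of times in $h$. Put $\pi_2=\sum_{j=0}^{M-1}(-\pi_1)^j$, so that $\pi_2(1+\pi_1)=1-(-\pi_1)^M$. Applying $\pi_2(-\mathrm i\nabla)$ gives
$$\mathbb E\{\pi_2(v)e^{\mathrm iv^\top h}\}=e^{-\theta h^\top h/2}+O(\kappa^M).$$

The main term is real for real $h$. Hence $a_2=\mathrm i\gamma\rho^{-1}\pi_2(v)$ satisfies $J(a_2)=O(1/N)$.

Every fixed moment of $v$ is bounded. So is every fixed moment of $\rho^{-1}$, because $\mathbb Ee^{t\|w\|^2}\le(1+2t\theta/D)^D$ when $0\le t\kappa^2\le1$. Since $\rho^2\to\gamma$ and $\pi_2(v)\to1$ in probability, we obtain $\mathbb E|a_2-\mathrm i\rho|^2\to0$. By (10),
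$$\|PV[\mathrm i\rho]\|\le\|PV[a_2]\|+\|V[a_2-\mathrm i\rho]\|=o_P(1).\qquad∎$$

### S3. Proof of Lemma 2

We have $\|\varepsilon_f\|^2=m^{-1}\sum_jh_j(w_j^\top(\xi+f))$, where
$$h_j(U)=2\{\cos(\psi_j+U)-\rho_j\cos\psi_j\}^2=|e^{\mathrm iU}-\rho_j|^2+\mathrm{Re}\{e^{2\mathrm i\psi_j}(e^{\mathrm iU}-\rho_j)^2\}.\tag{12}$$
This is a trigonometric polynomial of degree two with bounded coefficients. We condition on $y$ throughout, so that the pairs $(w_j,\psi_j)$ are i.i.d.

**Part (a).** Put $U_j=w_j^\top\xi$ and $A=e^{\mathrm iU_j}-\rho_j$. Direct calculation gives
$$\mathbb E_\xi|A|^2=1-\rho_j^2,\qquad\mathbb E_\xi A^2=-\rho_j^2(1-\rho_j^2),\qquad\mathrm{Var}_\xi|A|^2=2\rho_j^2(1-\rho_j^2)^2 .$$
Thus $\mathbb E_\xi\|\varepsilon_0\|^2=\nu+\tau Y(y)$. The variance over $\xi$ is $m^{-2}\sum_{j,j'}H_{jj'}$, where $H_{jj'}=\mathrm{Cov}_\xi\{h_j(U_j),h_{j'}(U_{j'})\}$.

*Diagonal terms.* The average of $H_{jj}$ over $\psi_j$ is
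$$\mathrm{Var}_\xi|A|^2+\tfrac12\big(\mathbb E_\xi|A|^4-|\mathbb E_\xi A^2|^2\big)=\tfrac12(1-\rho_j^2)^2(1+6\rho_j^2-\rho_j^4).$$
The $H_{jj}$ are bounded and i.i.d. They therefore contribute the first term of $\tau^2$, up to $o_P(1/m)$.

*Off-diagonal terms.* Put $\Gamma=w_1^\top w_2$. Then $\mathbb E(\Gamma^2\mid w_1)=\theta\|w_1\|^2/D$ and $\mathbb E\Gamma^4=o(1/D)$. Gaussian interpolation gives
$$|H_{12}|\le\|h_1'\|_\infty\|h_2'\|_\infty|\Gamma|\le C|\Gamma|.$$
Averaging over $\psi_2$ replaces $h_2(U_2)$ by $1+\rho_2^2-2\rho_2\cos U_2$. For integers $|a|\le2$,
$$\mathrm{Cov}_\xi(e^{\mathrm iaU_1},\cos U_2)=\rho_1^{a^2}\rho_2(\cosh a\Gamma-1)\in[0,a^2\Gamma^2/2],$$
because $\rho_1^{a^2}\rho_2\cosh a\Gamma\le1$. Hence $|\mathbb E(H_{12}\mid w_1,\psi_1)|\le C\|w_1\|^2/D$. The variance formula for U-statistics now gives
$$\mathrm{Var}\Big(m^{-2}\sum_{j\ne j'}H_{jj'}\Big)=O\Big(\frac1{mD^2}+\frac1{m^2D}\Big)=o(N^{-2}).$$
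For the mean, we have
$$\mathbb EH_{12}=4\mathbb E\{\rho_1^2\rho_2^2(\cosh\Gamma-1)\}=2\mathbb E(\rho_1^2\rho_2^2\Gamma^2)+O(\mathbb E\Gamma^4)=\frac{2\gamma^2\theta^2+o(1)}D .$$
The last step uses $\mathbb E(\Gamma^2|\rho_1^2-\gamma|)=\theta D^{-1}\mathbb E(\|w\|^2|\rho^2-\gamma|)=o(1/D)$.

We conclude that $\mathrm{Var}_\xi\|\varepsilon_0\|^2=\tau^2\{1+o_P(1)\}$.

As a function of $\xi$, $\|\varepsilon_0\|^2$ has gradient of norm at most $C\|W\|/\sqrt m$ and Hessian of norm at most $C\|W\|^2/m$. By (T1), its distance from a normal law is $O_P(N\lambda^{3/2})=o_P(1)$. Given the features and $y$, the law of $T$ is therefore within $o_P(1)$ of $N(Y(y),1)$ in total variation. Averaging over $y$ proves (a).

**Part (b).** By (12), the difference has overall mean $\mathbb E(\rho^2|e^{\mathrm iw^\top f}-1|^2)$. Split $\rho^2$ into its independent factors on and off the support of $f$. The first is within $\theta k/D$ of one in mean, and the second has mean $\gamma+o(1)$. The overall mean is thus
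$$\{\gamma+o(1)\}s+O(k/D)=\gamma s+o(s+\tau).$$

Given $\xi$, the difference is an average of $m$ i.i.d. terms bounded by $C|e^{\mathrm iw_j^\top f}-1|$. Its conditional variance is $O(s/m)$, and its conditional mean is
$$G(\xi)=2\mathbb E_w\big[\rho\{\cos w^\top\xi-\cos w^\top(\xi+f)\}\big].$$
For a unit vector $a$, the Cauchy–Schwarz inequality gives $|a^\top\nabla G|\le2\sqrt{s\theta/D}$. So $\mathrm{Var}\,G=O(s/D)$ by the Poincaré inequality. The total fluctuation is $O_P(\sqrt{s/N})=o_P(s+\tau)$. ∎

### S4. Proof of Theorem 1

Given the features, the variables $(\|z(x_i)-\mu(y_i)\|^2-\nu)/\tau$ are i.i.d. copies of $T$. By Lemma 2(a) and the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is uniformly within $o_P(1)$ of $\Psi$. Since $\Psi'\le1$, Lemma 1(b) gives the same conclusion for $(Q(x_i)-\nu)/\tau$.

We have $\mathbb E_yY^2=O_P(1)$. On the event $\mathbb E_yY^2\le A$, the quantile $\Psi^{-1}(1-\alpha)$ is bounded, and $\Psi'$ is bounded below on each compact interval. These bounds do not depend on $D$. Therefore
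$$(Q_{UCL}-\nu)/\tau=\Psi^{-1}(1-\alpha)+o_P(1)=O_P(1).$$

Lemmas 1 and 2 give
$$Q(x+f)=\nu+\tau T+\gamma s-\|P\Delta\|^2+o_P(s+\tau),\qquad\|P\Delta\|^2\le\gamma s^2/4+o_P(s).$$
By passing to subsequences, it suffices to consider two cases.

If $s/\tau$ is bounded, then $\|P\Delta\|^2=o_P(\tau)$. Thus $(Q(x+f)-\nu)/\tau=T+\gamma s/\tau+o_P(1)$, and Lemma 2(a) gives (1).

If $s/\tau\to\infty$, we use $K(f)\ge-1/2$, that is, $s\le3$. Then $Q(x+f)-\nu\ge\gamma s/4+o_P(s)$, and both sides of (1) tend to one.

The remaining statements follow from $\tau\asymp N^{-1/2}$ and $\mathbb EY^2=O(N/m)$. ∎

### S5. Proof of Theorem 2

Constants in this proof depend only on $\theta$ and $A_0$. Put $Z_j=\cos(w_j^\top x+u_j)$, and regard $F$ as a polynomial in $Z$ with quadratic part $Z^\top AZ$, where $A$ is symmetric. We may assume that $F$ is nonconstant and $\chi\le1$. Let $X\in\mathbb R^m$ be the change in $Z$ caused by the fault.

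**Step 1: the fault changes $F$ little.** Fix $x$, and take expectations over the locations only.

Let $\hat p_j$ be the fraction of ones in $B_j$. Since $\kappa^2q^2D\hat p_j\le\|w_j\|^2\le A_0$, we have $\hat p_j\le Cp$. If $B_j$ selects no faulty sensor, then $w_j^\top f=-p\kappa\sum_a\delta_a$. Hence
$$|\mathbb EX_j|\le p\kappa\Big|\sum_a\delta_a\Big|+2k\hat p_j,\qquad\text{so}\qquad\|\mathbb EX\|\le C\chi .$$

Fix all locations except $l_a$. Then $X_j$ equals a constant plus $c_j(B_{jl_a}-p)$, with $|c_j|\le2$. For a unit vector $b$, the variance of $b^\top X$ over $l_a$ is at most
$$\frac{\|W^\top(b_jc_j)_j\|^2}{\kappa^2D}\le Cp .$$
The Efron–Stein inequality gives $\mathrm{Cov}\,X\preceq CkpI$.

For $\tilde X=X-\mathbb EX$, it follows that
$$\mathbb E|\tilde X^\top A\tilde X|\le\big(\mathbb E\|\tilde X\|^2\,\mathbb E\|A\tilde X\|^2\big)^{1/2}\le Ckp\sqrt m\,\|A\|_F\le C\chi\|A\|_F .$$
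The linear and mixed terms are bounded using $\|\mathbb EX\|\le C\chi$, the covariance bound and $kp\le\chi$. We obtain
$$\mathbb E|F(Z+X)-F(Z)|\le C\sqrt\chi\,\big(\|A\|_F+\|\nabla F(Z)\|\big).\tag{13}$$

**Step 2: $F$ is rarely close to its control limit.** By (3), we may write $W\xi=A_0^{-1/2}G+G'$, with $G\sim N(0,I_m)$ independent of $G'$. Condition on $(g,G')$. The $Z_j$ are now independent.

Put $\beta=\nabla F(\mathbb EZ)$ and $\Omega=\|A\|_F+\|\beta\|>0$. Independence gives $\mathbb E\|\nabla F(Z)-\beta\|^2\le4\|A\|_F^2$. By (13) and Markov's inequality,
$$\mathbb P\{|F(Z+X)-F(Z)|>\chi^{1/4}\Omega\}\le C\chi^{1/4}.\tag{14}$$

To apply (T3), we split a uniform component off each $Z_j$. This is a known device; see, for example, [19]. The densities of $\cos(A_0^{-1/2}G_j+\psi)$, for $\psi\in\mathbb R$, are bounded by $C(1-u^2)^{-1/2}$ and are equicontinuous on compact subsets of $(-1,1)$. Given $\epsilon'>0$, there is therefore a grid of mesh $\ell\le1$ on which their lower step functions all have mass at least $1-\epsilon'$. We may thus write
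$$Z_j=Z_j'+\ell\iota_jU_j .$$
Here the pairs $(Z_j',\iota_j)\in[-1,1]\times\{0,1\}$ are independent, with $\mathbb P(\iota_j=0)\le\epsilon'$. The $U_j$ are uniform on $[-1/2,1/2]$, independent of each other and of these pairs.

Let $E=\operatorname{diag}(\iota_j)$. The monomials $U_j$, $U_j^2$ and $U_jU_{j'}$, $j<j'$, are uncorrelated, so
$$\mathrm{Var}_UF(Z)\ge\frac{\ell^4}{180}\big(\|E\nabla F(Z')\|^2+\|EAE\|_F^2\big).$$
Since $\mathbb EZ'=\mathbb EZ$, Markov's inequality shows that, with probability at least $1-7\epsilon'$,
$$\|EAE\|_F^2\ge\tfrac12\|A\|_F^2,\qquad\|E\beta\|^2\ge\tfrac12\|\beta\|^2,\qquad\|\nabla F(Z')-\beta\|^2\le4\|A\|_F^2/\epsilon'.$$
On this event, $\|\beta\|\le\sqrt2\{\|E\nabla F(Z')\|+2\|A\|_F/\sqrt{\epsilon'}\}$. Hence $\Omega\le C_{\epsilon'}\,\mathrm{sd}_U(F(Z))$, and (T3) gives
$$\mathbb P\{|F(Z)-t_0|\le\chi^{1/4}\Omega\}\le7\epsilon'+C_{\epsilon'}\chi^{1/8}.\tag{15}$$

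The two decisions can differ only on the event in (14) or the event in (15). Both bounds are uniform in $(g,G')$. Take $\epsilon'=\epsilon/14$, and then choose $\chi_0$ small enough. ∎

### S6. Proof of Theorem 3

Put $\beta=\sqrt{\eta L/p}$. Since $\beta\ll\omega\le2$, we have $\beta\to0$ and $pm\gg\log^3N$. Thus whp $|J_l|\ge pm/2$ for all $l$, and so
$$\|a\|_l^2\le2\|a\|^2/p\quad\text{for all }a\text{ and }l.\tag{16}$$

Given $(J_l,\xi,y)$, the quantity $\|\varepsilon_f\|_l^2$ is an average of $|J_l|$ i.i.d. variables in $[0,8]$. By (12), their mean is
$$G_l(\xi)=\mathbb E_w\{1+\rho^2-2\rho\cos w^\top(\xi+f)\mid w\text{ selects sensor }l\}.$$
The conditional second moment matrix of $w$ is at most $\kappa^2I$, so $G_l$ is $2\kappa$-Lipschitz. Hoeffding's inequality, Gaussian concentration and a union bound give
$$\max_l\big|\|\varepsilon_f\|_l^2-\mathbb EG_l\big|=O_P\Big(\sqrt{\log D/(pm)}+\kappa\sqrt{\log D}\Big)=O_P(\beta).$$
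Let $\gamma_1$ be the conditional mean of $\rho^2$ given that a specified sensor is selected. It does not depend on the sensor, and $\gamma_1\to\gamma$.

*Normal operation.* For $f=0$, we have $\mathbb EG_l=1-\gamma_1$ for every $l$. By Lemma 1(a) and (16), $Q^S(x)=1-\gamma_1+O_P(\beta)$. By Markov's inequality, either version of the control limit is also $1-\gamma_1+O_P(\beta)$.

*Faulty operation.* For $f=\delta e_l$, we have $\mathbb EG_l=1-\gamma_1+2\gamma_1\omega$ at the faulty sensor. By (2), $s\le2p\omega+p^2t^2=O(p\omega)$. In particular $s\to0$, so Lemma 1(c) gives $\|P\Delta\|=o_P(\sqrt s)$. Let $\langle\cdot,\cdot\rangle_l$ be the bilinear form of $\|\cdot\|_l$. By (16),
$$\|\varepsilon_f-P\Delta\|_l^2\ge\|\varepsilon_f\|_l^2-2\langle P\Delta,\varepsilon_f-\Delta\rangle_l-\frac4p\|P\Delta\|\,\|\Delta\|.$$
The last term is $o_P(s/p)=o_P(\omega)$. The vector $P\Delta$ does not depend on the new noise $\xi$, so (5) shows that the middle term is $O_P(\sqrt{\lambda s}/p)=O_P(\beta)$.

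The left side is $O_P(1)$. By Lemma 1(a) and (16), replacing it with $\|r(x+f)\|_l^2$ changes it by $O_P(\beta)$. Therefore
$$Q^S(x+f)\ge1-\gamma_1+2\gamma_1\omega+o_P(\omega),$$
which exceeds the control limit whp.

Finally, if $t\le\pi$, then $\omega\asymp t^2\asymp\delta^2/(pD)$. The condition $pt^2=O(\omega)$ then holds automatically. For $\eta=N^{-1}\log^2N$, the condition $\omega\gg\beta$ becomes $\delta^4\gg p\,\delta_0^4\log^{d+2}N$. ∎
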